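# Equivalence and Singularity of Edge-reinforced Random Walks on Infinite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge-reinforced random walk (ERRW) moves along edges with probabilities proportional to their weights, and each crossing adds $1$ to the weight of the edge crossed. On a finite graph, any two choices of initial weights give equivalent laws, and the Kullback–Leibler (KL) divergence between their random environments has a closed form, due to Ding and Anantharam.

We ask which changes of the initial weights on an infinite graph can be detected without error from one trajectory. For every locally finite graph and all positive weights, we prove that two environment laws are either equivalent or singular. They are equivalent exactly when the log-ratio of the weights has finite Sobolev energy on the line graph. The same criterion decides between equivalence and singularity of trajectory laws, for all changes of the weights, if and only if the walk is recurrent.

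The closed form, suitably regrouped, remains the environment-level KL divergence, and recurrence is also the exact condition for trajectories to attain it. For bounded degrees and weights, we find the Lebesgue decomposition of the trajectory laws in both phases.

## 1 Introduction

The ERRW of Coppersmith and Diaconis is specified by a graph $G=(V,E)$, a starting vertex $v_0$, and initial weights $A=(a_e)_{e\in E}$. When $G$ is finite, it is a mixture of reversible Markov chains, with mixing measure given by the magic formula [10, 11]. Ding and Anantharam [6] showed that the KL divergence between the mixing measures for $A$ and $A'$ is
$$
\sum_{e\in E}\Lambda(a_e,a_e')-\sum_{v\in V}\Lambda(b_v,b_v'). \tag{1}
$$
Here $\Lambda(p,q)$ is the KL divergence between Gamma laws of shapes $p$ and $q$, and $b_v=(a_v+1-\mathbf 1(v=v_0))/2$ with $a_v=\sum_{e\ni v}a_e$. They also proved that the divergence between $T$-step trajectories converges to (1).

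The purpose of this paper is to find what (1) means on an infinite graph. All its terms still make sense, but both sums may diverge and the walk may be transient. A new possibility also appears: the two laws may be singular, so that one trajectory tells them apart. Our answer is in terms of $h_e=\log(a'_e/a_e)$ and the energy
$$
\mathcal E_A(h):=\sum_{e\in E}h_e^2+\sum_{v\in V}\frac1{1+a_v}\sum_{\{e,f\}\subset E_v}a_ea_f\,(h_e-h_f)^2, \tag{2}
$$
where $E_v$ is the set of edges at $v$.

We prove the following. The first two results need no bound on the degrees, the weights, or $h$.

- *A dichotomy for environment laws.* The two environment laws are equivalent if $\mathcal E_A(h)<\infty$, and singular otherwise. Their KL divergence is (1), summed vertex by vertex (Theorem 5.1).

- *A characterization of recurrence.* If the walk with weights $A$ is recurrent, both statements also hold for trajectory laws (Theorem 6.1). If it is transient, both fail. In particular, some $A'$ then has a singular environment law and an equivalent trajectory law (Theorem 6.3).

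- *Bounded degrees and weights.* The trajectory laws are singular exactly on the event that $\sum_{v\text{ visited}}\sum_{e\ni v}(a'_e-a_e)^2=\infty$. For distinct constant weights, the $T$-step KL divergence has the order of the expected range (Theorem 6.5).

The structural reason for (2) is that, in logarithmic coordinates and away from $v_0$, the Fisher information of the magic formula is a Laplacian on the line graph plus a mass term. The mass lies between $1/2$ and $2$, whatever the graph and the weights.

Section 2 discusses earlier work, and Section 3 sets up the environment on an infinite graph. Section 4 relates (1) to (2). Sections 5 and 6 treat environment laws and trajectory laws, and Section 7 lists open problems. Three technical proofs are placed in appendices.

## 2 Related Work

The closest work is that of Ding and Anantharam on finite graphs. In [5] they showed that one trajectory cannot determine the initial weights. From [6] we take the exponential-family description and formula (1), together with the posterior update, which goes back to Diaconis and Rolles [4].

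On infinite graphs, Merkl and Rolles [12] constructed a random environment by weak limits. Sabot and Zeng [17], building on [15, 16], represented it through a random Schrödinger operator with a finitely dependent potential. We use their representation in the transient case. Recurrent and transient regimes were established in [1, 7, 13, 15, 17], and monotonicity in the weights in [14]. These papers do not address absolute continuity under a change of infinitely many weights.

The models for our dichotomy are the theorems of Kakutani [9] for product measures and of Cameron and Martin [3] for Gaussian shifts. See [2] for Markov measures. On a tree, the ERRW transition probabilities are independent across vertices [13], so Kakutani's theorem applies to them. This independence is lost on graphs with cycles.

For general processes, Kabanov, Liptser and Shiryaev [8] describe the Lebesgue decomposition through a random series along the trajectory. That gives neither a deterministic criterion nor a dichotomy, and we use it only for Theorem 6.5. We know of no earlier version of the criterion (2) or of its connection with recurrence.

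## 3 Preliminaries on ERRW

Unless stated otherwise, $G$ is infinite, connected, simple and locally finite. Let $V_n$ be the ball of radius $n$ about $v_0$, and $G_n$ the subgraph it induces. We write $e\to\infty$ when $e$ leaves every finite set. For $s\in\mathbb R^E$, put $s_v:=\sum_{e\ni v}s_e$. Given $A,A'\in(0,\infty)^E$, set
$$
\delta_e:=a'_e-a_e,\qquad x_e:=\delta_e/a_e,\qquad h_e:=\log(1+x_e),\qquad A_t:=A+t\delta\quad(0\le t\le1).
$$
We write $\mathrm D$ for KL divergence, $\sim$ for equivalence of measures, and $\perp$ for singularity. With $\Psi$ the digamma function and $\Psi_1=\Psi'$,
$$
\Lambda(p,q)=\log\frac{\Gamma(q)}{\Gamma(p)}-(q-p)\Psi(p)=(q-p)^2\int_0^1(1-t)\,\Psi_1\bigl(p+t(q-p)\bigr)\,dt. \tag{3}
$$

### 3.1 Definition and the finite-graph formulas

Let $N_e(T)$ count the crossings of $e$ by $X_0^T=(X_0,\dots,X_T)$. Put $N_e:=N_e(\infty)$ and $L_e(T):=a_e+N_e(T)$. The ERRW starts at $v_0$. When it is at $v$ at time $T$, it crosses $e\ni v$ with conditional probability $L_e(T)/L_v(T)$. Its law is $P_A$, and the law of $X_0^T$ is $P_A^{(T)}$.

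We call $A$ *recurrent* if almost surely every vertex is visited infinitely often, and *transient* if almost surely every vertex is visited finitely often.

For a transition matrix $p$ and an edge $e=\{u,v\}$, define $Y_e:=\sqrt{p_{uv}p_{vu}}$ and $U_e:=\log Y_e$. For finitely supported $s$ with $A+s>0$, define
$$
M_{v_0,A}(s):=\prod_{e}\frac{\Gamma(a_e+s_e)}{2^{s_e}\Gamma(a_e)}\prod_v\frac{\Gamma(b_v)}{\Gamma(b_v+s_v/2)} .
$$

**Proposition 3.1 (Finite graphs; [6, Theorem 5.1 and Proposition 6.1]).** *On a finite connected graph, the ERRW is a mixture of irreducible Markov chains with mixing measure $\mu_{v_0,A}$, and*
$$
\frac{d\mu_{v_0,A+s}}{d\mu_{v_0,A}}=\frac{\exp\langle s,U\rangle}{M_{v_0,A}(s)} .
$$
*Given $X_0^T$, the transition matrix has law $\mu_{X_T,A+N(T)}$.*

### 3.2 The environment on an infinite graph

On a finite graph, $Y$ determines the transition matrix [6, Lemma 5.4]. On an infinite graph we take $Y$ as the environment, because its law has a canonical limit.

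**Lemma 3.2 (Infinite-volume law).** *For finite $F\subset E$ and $T\ge0$, the law of $((Y_e)_{e\in F},X_0^T)$ on $G_n$ is the same for all large $n$. These laws define a law $Q_A$ for $(Y,X)$, under which $X$ has law $P_A$. Denote the law of $Y$ by $\nu_A=\nu_{v_0,A}$.*

1. *If $s$ is finitely supported and $A+s>0$, then $dQ_{A+s}/dQ_A=\exp\langle s,U\rangle/M_{v_0,A}(s)>0$.*
2. *The variables $Y_e$ along any family of vertex-disjoint edges are independent.*
3. *Given $X_0^T$, the field $Y$ has law $\nu_{X_T,A+N(T)}$.*
4. *Almost surely, either all vertices or no vertices are visited infinitely often. In the first case $Y=\widehat Y(X)$, for a measurable map $\widehat Y$ that does not depend on $A$.*

*Proof.* Let $\pi$ be a path of length $T$, and let $s\ge0$ be supported in $F$. By Proposition 3.1, on $G_n$ with $n$ large,
$$
\mathbb E\Bigl[\mathbf 1(X_0^T=\pi)\prod_eY_e^{s_e}\Bigr]=P_A^{(T)}(\pi)\,M_{\pi_T,\,A+N(\pi)}(s), \tag{4}
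$$
where $N(\pi)$ is the vector of crossing counts of $\pi$. The right side does not involve $n$, and variables in $(0,1]$ are determined in law by their moments. This gives $Q_A$, and parts 1 and 3 pass to the limit. Part 2 holds because $M_{v_0,A}$ factorizes over vertex-disjoint supports.

For part 4, follow [12] and take a subsequential weak limit of the laws of $(p,X)$ on $G_n$. These laws live on a compact product space. Path probabilities are polynomials in $p$, so in the limit $X$ is, given $p$, a Markov chain with matrix $p$. It is irreducible because all $Y_e>0$. If it is recurrent, its empirical transition frequencies converge to $p$. Substituting their upper limits in the definition of $Y$ gives $\widehat Y$. ∎

We write $\mathbb E_A$ for expectation under $Q_A$. By part 1, $\mathbb E_A\exp\langle s,U\rangle=M_{v_0,A}(s)$. Differentiating gives
$$
\mathbb E_AU_e=\Psi(a_e)-\log2-\tfrac12\sum_{v\in e}\Psi(b_v). \tag{5}
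$$
In particular, when $\delta$ is finitely supported, $\mathrm D(Q_A\|Q_{A'})$ equals (1).

## 4 The KL Formula as a Dirichlet Energy

### 4.1 The Fisher information

Put $\kappa_v:=\frac14\Psi_1(b_v)$ and
$$
I_A^v(s,s'):=\frac12\sum_{e\ni v}\Psi_1(a_e)s_es'_e-\kappa_vs_vs'_v .
$$
For finitely supported $s$, differentiating $\log M_{v_0,A}$ and (5) gives
$$
\operatorname{Var}_A\langle s,U\rangle=\sum_vI^v_A(s,s),\qquad
\frac d{dt}\,\mathbb E_{A_t}\langle s,U\rangle=\sum_vI^v_{A_t}(s,\delta). \tag{6}
$$
Split the energy in the same way, as $\mathcal E_A=\sum_v\mathcal E_A^v$, with
$$
\mathcal E^v_A(y):=\frac12\sum_{e\ni v}y_e^2+\frac1{1+a_v}\sum_{\{e,f\}\subset E_v}a_ea_f(y_e-y_f)^2 .
$$

**Lemma 4.1 (Dirichlet form).** *Let $v\ne v_0$, $s_e=a_ey_e$ and $s'_e=a_ez_e$. Then*
$$
I^v_A(s,s')=\sum_{e\ni v}m_{e,v}\,y_ez_e+\kappa_v\sum_{\{e,f\}\subset E_v}a_ea_f(y_e-y_f)(z_e-z_f), \tag{7}
$$
*where $\frac14\le m_{e,v}\le1$ and $\frac12\le(1+a_v)\kappa_v\le\frac32$. In particular,*
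$$
\tfrac12\mathcal E^v_A(y)\le I^v_A(s,s)\le2\mathcal E^v_A(y).
$$

*Proof.* The sum over pairs in (7) equals $a_v\sum_{e\ni v}a_ey_ez_e-s_vs'_v$. Hence (7) holds with
$$
m_{e,v}=\tfrac12\bigl(a_e^2\Psi_1(a_e)-a_e\bigr)+a_e\bigl(\tfrac12-a_v\kappa_v\bigr).
$$
We have $\Psi_1(q)=\int_0^\infty\frac{t}{1-\mathrm e^{-t}}\mathrm e^{-qt}dt$ and $1+\frac t2\le\frac t{1-\mathrm e^{-t}}\le\min\{1+t,\mathrm e^{t/2}\}$. Therefore
$$
\frac1q+\frac1{2q^2}\le\Psi_1(q)\le\frac1q+\frac1{q^2},\qquad\Psi_1\bigl(q+\tfrac12\bigr)\le\frac1q. \tag{8}
$$
Since $b_v=(a_v+1)/2$, these give the stated bounds on $\kappa_v$, and also $\kappa_v\le1/(2a_v)$. The first term of $m_{e,v}$ thus lies in $[\frac14,\frac12]$. The second lies between $0$ and $a_e/(2+2a_v)\le\frac12$. ∎

### 4.2 Regrouping the formula

Give half of each edge term in (1) to each endpoint:
$$
K_v(A,A'):=\frac12\sum_{e\ni v}\Lambda(a_e,a'_e)-\Lambda(b_v,b'_v),\qquad\mathcal K(A,A'):=\sum_vK_v(A,A').
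$$
When $\|h\|_\infty\le R$, we write $\asymp$ for comparability up to constants depending only on $R$. Two facts follow directly from the definition of the energy.

- **(E1)** If $\phi$ is $C$-Lipschitz and $\phi(0)=0$, then $\mathcal E^v_A(\phi(y))\le C^2\mathcal E_A^v(y)$.
- **(E2)** If $\|h\|_\infty\le R$, then $\mathcal E^v_{A_t}\asymp\mathcal E^v_A$ for all $t\in[0,1]$.

**Lemma 4.2 (Comparison).** *For $v\neq v_0$ we have $K_v\ge0$, so $\mathcal K$ is well defined. If $\|h\|_\infty\le R$ and $v\ne v_0$, then*
$$
K_v(A,A')\asymp K_v(A',A)\asymp\mathcal E^v_A(x)\asymp\mathcal E^v_A(h).
$$
*For arbitrary $A,A'$, we have $\mathcal K(A,A')<\infty$ if and only if $\mathcal E_A(h)<\infty$.*

*Proof.* By (3),
$$
K_v(A,A')=\int_0^1(1-t)I^v_{A_t}(\delta,\delta)\,dt,\qquad K_v(A',A)=\int_0^1t\,I^v_{A_t}(\delta,\delta)\,dt .
$$
By Lemma 4.1, $I^v_{A_t}(\delta,\delta)$ is within a factor $2$ of $\mathcal E^v_{A_t}(x/(1+tx))$. The maps $x\mapsto x/(1+tx)$ and $x\mapsto\log(1+x)$ fix $0$ and are uniformly bi-Lipschitz on $[\mathrm e^{-R}-1,\mathrm e^R-1]$. So (E1) and (E2) give the comparison.

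For arbitrary $h$, keeping only the first sum in (7) gives
$$
K_v(A,A')\ge\frac14\sum_{e\ni v}\int_0^1\frac{(1-t)x_e^2}{(1+tx_e)^2}\,dt=\frac14\sum_{e\ni v}\bigl(\exp(h_e)-1-h_e\bigr)\ge0 .
$$
Thus finiteness of either $\mathcal K$ or $\mathcal E_A(h)$ forces $h$ to be bounded, and the comparison applies. The term at $v_0$ does not affect convergence. ∎

## 5 Equivalence and Singularity of Environment Laws

**Theorem 5.1 (Dichotomy and KL formula).** *Let $A,A'\in(0,\infty)^E$.*

1. *If $\mathcal E_A(h)<\infty$, there is a centered $\xi\in L^2(\nu_A)$ such that*
$$
\frac{dQ_{A'}}{dQ_A}=\exp\bigl(\xi(Y)-\mathcal K(A,A')\bigr). \tag{9}
$$
*In particular, $\nu_A\sim\nu_{A'}$.*
2. *If $\mathcal E_A(h)=\infty$, then $\nu_A\perp\nu_{A'}$.*

*In both cases $\mathrm D(\nu_A\|\nu_{A'})=\mathcal K(A,A')$.*

The last assertion follows from the two parts and Lemma 4.2. To prove the two parts, we approximate $\delta$ by finitely supported vectors. Cutting $\delta$ off outside a ball can create a large boundary energy, so we truncate its values instead:
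$$
\theta_\varepsilon(x):=\operatorname{sgn}(x)(|x|-\varepsilon)_+,\qquad s^\varepsilon_e:=a_e\theta_\varepsilon(x_e),\qquad0<\varepsilon\le\tfrac12 .
$$
The weights $A+s^\varepsilon$ lie coordinatewise between $A$ and $A'$. If $h_e\to0$ as $e\to\infty$, then $s^\varepsilon$ is finitely supported.

### 5.1 The finite-energy case

*Proof of Theorem 5.1(1).* Here $h\in\ell^2(E)$, so $h_e\to0$. Put $\xi_\varepsilon:=\langle s^\varepsilon,U-\mathbb E_AU\rangle$. By Lemma 3.2(1) and (5),
$$
Z_\varepsilon:=\frac{dQ_{A+s^\varepsilon}}{dQ_A}=\exp\bigl(\xi_\varepsilon-\mathcal K(A,A+s^\varepsilon)\bigr).
$$
The functions $\theta_\varepsilon$ and $\theta_\varepsilon-\theta_{\varepsilon'}$ are $1$-Lipschitz. By Lemmas 4.1 and 4.2 and (E1), for $v\neq v_0$ each of
$$
K_v(A,A+s^\varepsilon),\qquad K_v(A+s^\varepsilon,A),\qquad I_A^v(s^\varepsilon-s^{\varepsilon'},s^\varepsilon-s^{\varepsilon'})
$$
is at most $C\mathcal E^v_A(x)$, which is summable in $v$. Dominated convergence shows that $\mathcal K(A,A+s^\varepsilon)\to\mathcal K(A,A')$ as $\varepsilon\to0$. With (6), it also shows that $\xi_\varepsilon$ converges in $L^2$ to a centered limit $\xi$.

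Moreover, $\mathbb E_A[Z_\varepsilon\log Z_\varepsilon]=\mathcal K(A+s^\varepsilon,A)$ is bounded, so the $Z_\varepsilon$ are uniformly integrable. They therefore converge in $L^1$ to the right side of (9). The moments (4) depend continuously on finitely many weights, so the limit of the measures $Q_{A+s^\varepsilon}$ is $Q_{A'}$. ∎

### 5.2 The infinite-energy case

We need estimates on a single $U_e$ that are uniform over all graphs and weights. Let $e=\{u,v\}$ with $v_0\notin e$. The law of $U_e$ depends only on $a:=a_e$ and $r=(r_u,r_v):=(a_u-a,\,a_v-a)$. Let $k_j=k_j(a,r)$ be the $j$th cumulant of $-U_e$.

**Lemma 5.2 (One-edge cumulants).**

1. *$k_4\le24k_2^2$ and $k_2\le4k_1^2$.*
2. *$\dfrac14\le\dfrac{k_2}{\max\{a^{-2},\,a^{-1}\min(1,k_1)\}}\le2$.*
3. *If $\lambda,\omega\ge1$ and $0\le r'\le\omega\lambda r$ coordinatewise, then $k_2(\lambda a,r')\le(\omega/\lambda)\,k_2(a,r)$.*

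*Proof.* See Appendix A. ∎

*Proof of Theorem 5.1(2).* Assume that $\nu_A$ and $\nu_{A'}$ are not singular. We show in three steps that $\mathcal E_A(h)<\infty$. Primes mark quantities computed under $A'$.

**Step 1: the one-edge moments merge.** The total variation distance $\eta_e$ between the two laws of $Y_e$ tends to $0$ as $e\to\infty$. Otherwise there would be $\eta>0$, infinitely many vertex-disjoint edges $e_i$, and Borel sets $B_i$ with
$$
\nu_A(Y_{e_i}\in B_i)-\nu_{A'}(Y_{e_i}\in B_i)\ge\eta .
$$
These events are independent under both laws, so the strong law of large numbers would give $\nu_A\perp\nu_{A'}$.

Couple variables $\zeta,\zeta'$ having the two laws of $-U_e$ so that $\mathbb P(\zeta\ne\zeta')=\eta_e$. Put $\sigma^2:=\max(k_2,k_2')$. Each variable is within $2\sigma$ of its mean with probability at least $3/4$. Hence $|k_1-k_1'|\le4\sigma$ once $\eta_e<1/2$.

By Lemma 5.2(1), both fourth central moments are at most $27\sigma^4$. So $\|\zeta-\zeta'\|_4\le9\sigma$, and Hölder's inequality gives $\|\zeta-\zeta'\|_2\le9\sigma\eta_e^{1/4}$. This norm bounds both $|k_1-k'_1|$ and $|\sqrt{k_2}-\sqrt{k_2'}|$. Using also $\sqrt{k_2}\le2k_1$, we obtain
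$$
k_2'/k_2\to1,\qquad k_1'/k_1\to1\qquad(e\to\infty). \tag{10}
$$

**Step 2: the weights merge.** If $a'_e=\lambda a_e$ with $\lambda\geq1$, Lemma 5.2(2) gives
$$
k_2'/k_2\le8\lambda^{-1}\max(1,k_1'/k_1).
$$
By (10) and symmetry, $\ell:=\limsup_{e\to\infty}|h_e|\le\log8$.

Suppose $\ell>0$. After exchanging $A$ and $A'$ if necessary, there are edges $e_n\to\infty$ with $\lambda_n:=a'_{e_n}/a_{e_n}\to\exp(\ell)$. By local finiteness, the edges adjacent to $e_n$ also leave every finite set. The definition of $\ell$ then gives $r'\le\omega_n\lambda_nr$ at $e_n$, for some $\omega_n\ge1$ tending to $1$. Lemma 5.2(3) yields $\limsup k_2'/k_2\le\exp(-\ell)<1$ along $(e_n)$, contradicting (10). Hence $h_e\to0$.

**Step 3: a linear test.** Changing finitely many entries of $A'$ alters neither the null sets of $\nu_{A'}$ nor the finiteness of the energy. We may therefore assume $h=0$ on $E_{v_0}$, so that all terms at $v_0$ below vanish. By Step 2, $h$ is bounded and $s^\varepsilon$ is finitely supported.

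Apply (7) at the weights $A_t$ to $s^\varepsilon$ and $\delta$. The corresponding coordinates are
$$
y_e=\frac{\theta_\varepsilon(x_e)}{1+tx_e},\qquad z_e=\frac{x_e}{1+tx_e}.
$$
Thus $y=0$ when $|x|\le\varepsilon$, and $y=(1\pm t\varepsilon)z\mp\varepsilon$ when $\pm x\ge\varepsilon$. So $y$ is a nondecreasing $2$-Lipschitz function of $z$ that vanishes at $0$. It follows that
$$
y_ez_e\ge\tfrac12y_e^2,\qquad(y_e-y_f)(z_e-z_f)\ge\tfrac12(y_e-y_f)^2 .
$$
All coefficients in (7) are positive, so (6) gives
$$
\frac d{dt}\,\mathbb E_{A_t}\langle s^\varepsilon,U\rangle\ge\frac12\operatorname{Var}_{A_t}\langle s^\varepsilon,U\rangle .
$$

As a function of $\theta_\varepsilon(x)$, the quantity $y$ is continuous, vanishes at $0$, and has derivative $(1\pm t\varepsilon)/(1+tx)^2\asymp1$. By Lemma 4.1, (E1) and (E2),
$$
\operatorname{Var}_{A_t}\langle s^\varepsilon,U\rangle\asymp J_\varepsilon:=\mathcal E_A(\theta_\varepsilon(x)),
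$$
uniformly in $t$ and $\varepsilon$. The means of $\langle s^\varepsilon,U\rangle$ under $A$ and $A'$ therefore differ by at least $cJ_\varepsilon$, while both variances are at most $CJ_\varepsilon$. Chebyshev's inequality gives
$$
\|\nu_A-\nu_{A'}\|_{\rm TV}\ge1-C'/J_\varepsilon .
$$
The left side is less than $1$, so $J_\varepsilon$ is bounded. Fatou's lemma gives $\mathcal E_A(x)<\infty$, and hence $\mathcal E_A(h)<\infty$. ∎

## 6 Equivalence and Singularity of Trajectory Laws

An observer sees $X$ but not $Y$. We now determine when this loses information. Recall that $\mathrm D(P_A^{(T)}\|P_{A'}^{(T)})$ increases to $\mathrm D(P_A\|P_{A'})$ as $T\to\infty$.

### 6.1 The recurrent case

**Theorem 6.1 (Dichotomy for trajectories).**

1. *For any $A,A'$ with $\mathcal E_A(h)<\infty$, we have $P_A\sim P_{A'}$ and $\mathrm D(P_A\|P_{A'})\le\mathcal K(A,A')$.*
2. *If $A$ is recurrent, then $P_A\perp P_{A'}$ whenever $\mathcal E_A(h)=\infty$. Moreover, $\mathrm D(P_A\|P_{A'})=\mathcal K(A,A')$ for every $A'$.*

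*Proof.* Part 1 follows from (9) by taking marginals.

For part 2, suppose first that the energy is finite. Then $Y=\widehat Y(X)$ almost surely, so the density (9) is a function of $X$. It is therefore also $dP_{A'}/dP_A$, which gives the KL identity.

If the energy is infinite, choose $B$ with $\nu_A(B)=1$ and $\nu_{A'}(B)=0$. Consider the event that every vertex is visited infinitely often and $\widehat Y(X)\in B$. By Lemma 3.2(4), it has probability $1$ under $P_A$ and $0$ under $P_{A'}$. Both sides of the KL identity are then infinite. ∎

**Examples.** Constant weights on $\mathbb Z^2$ are recurrent [17, Theorem 5]. A change of these weights gives an equivalent walk if $\sum_eh_e^2<\infty$, and a singular one otherwise.

For unbounded weights the gradient term matters. On the half-line, give the edge $\{n-1,n\}$ weight $n$. The electrical network with these conductances is recurrent, and hence so is the ERRW [14]. The energy is comparable to
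$$
\sum_nh_n^2+\sum_nn(h_{n+1}-h_n)^2.
$$
Adding $1/2$ to every weight therefore gives an equivalent walk, although both sums in (1) diverge. Adding $(-1)^n/2$ to the $n$th weight gives a singular walk.

### 6.2 The transient case

A transient walk can still cross every edge, as on the half-line. The next lemma says that it crosses distant edges too few times to change their weights appreciably.

**Lemma 6.2 (Crossings of distant edges).** *Every $A$ is recurrent or transient. If $A$ is transient, then $N_e/a_e\to0$ in $P_A$-probability as $e\to\infty$.*

*Proof.* See Appendix B. We do not claim the zero–one law as new (see [17] for transitive graphs, and compare [14]), but we include a proof. ∎

**Theorem 6.3 (Transience hides information).** *Let $A$ be transient.*

1. *If $A'\ne A$ and $\mathcal K(A,A')<\infty$, then $\mathrm D(P_A\|P_{A'})<\mathcal K(A,A')$.*
2. *For every $\eta>0$ there is $A'$ with $A\le A'\le2A$ such that*
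$$
\nu_A\perp\nu_{A'},\qquad P_A\sim P_{A'},\qquad\|P_A-P_{A'}\|_{\rm TV}\le\eta .
$$

*Proof of part 1.* As in the posterior-gap identity of [6], the chain rule shows that $\mathcal K(A,A')-\mathrm D(P_A\|P_{A'})$ is the expected KL divergence between the two conditional laws of $Y$ given $X$. It suffices to show that these laws differ almost surely.

Fix $e$ with $a_e\ne a'_e$. Eventually the walk stops visiting the endpoints of $e$, and the law of $Y_e$ in Lemma 3.2(3) stops changing. By martingale convergence, its final value is the conditional law of $Y_e$ given $X$. Writing $L=A+N$, we get
$$
\mathbb E_A[Y_e^s\mid X]=\frac{\Gamma(L_e+s)}{2^s\,\Gamma(L_e)}\prod_{v\in e}\frac{\Gamma((L_v+1)/2)}{\Gamma((L_v+1+s)/2)},\qquad s>-L_e .
$$
This is finite for $s>-L_e$. Since $L_v\ge L_e$, it tends to infinity as $s\downarrow-L_e$. The conditional law therefore determines $a_e+N_e$. Since $P_{A'}\sim P_A$, the same argument applies to $A'$ and gives $a'_e+N_e$. So the two conditional laws differ.

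*Proof of part 2.* We first change one distant edge. Let $B$ differ from $A$ on finitely many edges. Then $P_B\sim P_A$, so $B$ is transient. For any other edge $e$, obtain $B^e$ from $B$ by multiplying the weight $a_e$ by $1+(1+a_e)^{-1/2}$. We claim that
$$
\|P_B-P_{B^e}\|_{\rm TV}\to0\qquad(e\to\infty). \tag{11}
$$

Suppose that, given the past, the $B$-walk crosses $e$ next with probability $q$. For the $B^e$-walk with the same past, the current weight of $e$ is larger by a factor $1+y$, where $0\le y\le(1+a_e)^{-1/2}$. The one-step KL divergence is
$$
\log(1+qy)-q\log(1+y)\le q\bigl(y-\log(1+y)\bigr)\le\frac q{2(1+a_e)} .
$$
Stop the walk at its $m$th crossing of $e$, where $m:=\lceil1+a_e\rceil$. By the chain rule, the KL divergence between the stopped laws is at most $\mathbb E_B[\min(N_e,m)]/(2+2a_e)$. On $\{N_e<m\}$ the stopped path is the whole path. Pinsker's inequality therefore gives
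$$
\|P_B-P_{B^e}\|_{\rm TV}\le\frac12\sqrt{\mathbb E_B\Bigl[\frac{\min(N_e,m)}{1+a_e}\Bigr]}+P_B(N_e\ge m).
$$
Both terms tend to $0$, by Lemma 6.2 and bounded convergence. This proves (11).

Call an edge $e$ *light* if $a_e\le a_v/2$ at one of its endpoints $v$. Every vertex of degree at least two has a light edge, so there are infinitely many. We choose vertex-disjoint light edges $e_1,e_2,\dots$ inductively, and set
$$
A^{(0)}:=A,\qquad A^{(k)}:=(A^{(k-1)})^{e_k},\qquad Z_k:=dP_{A^{(k)}}/dP_A>0.
$$
By (11), we can take $e_k$ so distant that
$$
\mathbb E_A|Z_k-Z_{k-1}|\le\eta2^{-k},\qquad P_A\bigl(|\log(Z_k/Z_{k-1})|>2^{-k}\bigr)\le2^{-k}.
$$
Then $Z_k$ converges in $L^1$ to some $Z$, and $Z>0$ almost surely by Borel–Cantelli. Let $A':=\lim_kA^{(k)}$. Comparing probabilities of finite paths shows that $Z=dP_{A'}/dP_A$. This proves the two assertions about trajectories.

Finally, let $e=e_k$ be light at $v$. Then $h_e^2\ge1/(4+4a_e)$, and $h$ vanishes on the edges adjacent to $e$. The terms of (2) that involve $e$ sum to at least
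$$
h_e^2\Bigl(1+\frac{a_e(a_v-a_e)}{1+a_v}\Bigr)\ge h_e^2\Bigl(1+\frac{a_ea_v}{2(1+a_v)}\Bigr)\ge h_e^2\,\frac{1+a_e}2\ge\frac18 .
$$
Hence $\mathcal E_A(h)=\infty$, and Theorem 5.1 gives $\nu_A\perp\nu_{A'}$. ∎

Theorems 6.1 and 6.3 and the zero–one law combine as follows.

**Corollary 6.4 (Characterization of recurrence).** *The following are equivalent.*

1. *$A$ is recurrent.*
2. *$P_A\perp P_{A'}$ whenever $\mathcal E_A(h)=\infty$.*
3. *$\mathrm D(P_A^{(T)}\|P_{A'}^{(T)})\to\mathcal K(A,A')$ for every $A'$.*
4. *$\mathrm D(P_A^{(T)}\|P_{A'}^{(T)})\to\mathcal K(A,A')<\infty$ for some $A'\ne A$.*

### 6.3 The case of bounded degrees and weights

Let $\tau_v$ be the hitting time of $v$, and put
$$
\sigma_v:=\sum_{e\ni v}\delta_e^2,\qquad\Sigma_T:=\sum_{v:\,\tau_v<T}\sigma_v\qquad(1\le T\le\infty).
$$

**Theorem 6.5 (Lebesgue decomposition).** *Suppose that all degrees are at most $\Delta$, and that all entries of $A$ and $A'$ lie in $[\underline a,\overline a]\subset(0,\infty)$. Then $P_A$ and $P_{A'}$ are equivalent on $\{\Sigma_\infty<\infty\}$ and singular on $\{\Sigma_\infty=\infty\}$. Moreover,*
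$$
c\,\mathbb E_A\Sigma_T-\sigma_{v_0}\le\mathrm D(P_A^{(T)}\|P_{A'}^{(T)})\le C\,\mathbb E_A\Sigma_T,
$$
*where $c,C>0$ depend only on $\Delta,\underline a,\overline a$.*

*Proof.* See Appendix C. ∎

The walk visits infinitely many vertices almost surely. So on every infinite graph of bounded degree, distinct constant weights give singular walks, and their $T$-step divergence has the order of the expected number of vertices visited.

The theorem also shows that the dichotomy itself can fail for transient walks. Take the $3$-regular tree with a constant weight large enough for transience [1, 13], and double the weights on one of the three branches at $v_0$. By symmetry, $P_A(\Sigma_\infty=\infty)=1/3$. The two laws are neither equivalent nor singular.

## 7 Discussion and Open Problems

The functions of finite energy play the role of a Cameron–Martin space for the initial weights of an ERRW. Multiplying the weights by $\exp(h)$, for such an $h$, preserves every almost sure property of the walk. For a recurrent walk, no other change does so.

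Two questions remain in the transient phase. The first is to describe the undetectable changes explicitly when the weights are unbounded. The second is whether the trajectory dichotomy holds for constant $A$ on $\mathbb Z^d$, $d\ge3$. For $A'$ bounded above and below, Theorem 6.5 reduces this to a zero–one law for sums over the range.

Theorem 6.5 also suggests that a constant initial weight can be estimated from one trajectory, with error of order the inverse square root of the range. We have not proved such a bound.

## Appendix A: Proof of Lemma 5.2

The formula for $M_{v_0,A}$ gives
$$
k_1=\log2-\Psi(a)+\tfrac12\Psi\bigl(\tfrac{a+r_u+1}2\bigr)+\tfrac12\Psi\bigl(\tfrac{a+r_v+1}2\bigr),\qquad k_{j+1}=-\partial_ak_j,
$$
with $r$ held fixed. Also $k_1\to0$ as $a\to\infty$. Insert the integral formula for $\Psi_1$ in $k_2$, and then integrate or differentiate in $a$. For all $j\ge1$ this gives
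$$
k_j=\int_0^\infty t^{j-1}\mathrm e^{-at}\varphi(t)\,dt,\qquad
\varphi(t):=\frac1{1+\mathrm e^{-t}}+\frac{c_r(t)}{\sinh t}, \tag{12}
$$
where $c_r(t):=1-\frac12(\mathrm e^{-r_ut}+\mathrm e^{-r_vt})\in[0,1]$.

*Part 1.* Let $\tilde\varphi(t):=1+c_r(t)/\sinh t$, so that $\frac12\tilde\varphi\le\varphi\le\tilde\varphi$. Both $c_r(t)/t$ and $t/\sinh t$ are nonincreasing. Hence $\tilde\varphi$ is nonincreasing and at most $1+r_u+r_v$. Integration by parts gives
$$
\int_0^\infty t^j\mathrm e^{-at}\tilde\varphi\,dt\le\frac ja\int_0^\infty t^{j-1}\mathrm e^{-at}\tilde\varphi\,dt .
$$
Therefore $k_2\le2k_1/a$ and $k_4\le12k_2/a^2$. Since $\varphi\ge\frac12$, we also have $k_1\ge1/(2a)$ and $k_2\ge1/(2a^2)$. These four bounds prove part 1.

*Part 2.* For the upper bound, use $k_2\le2k_1/a$ when $k_1\le1$, and $k_2\le\Psi_1(a)\le a^{-1}+a^{-2}$ otherwise. For the lower bound, $k_2=\Psi_1(a)-\kappa_u-\kappa_v$ and (8) give
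$$
ak_2\ge\frac1{2a}+\frac{r_u}{2(a+r_u)}+\frac{r_v}{2(a+r_v)}\ge\frac14\min\Bigl\{1,\frac{1+r_u+r_v}a\Bigr\}\ge\frac14\min\{1,k_1\}.
$$
The last step uses $\varphi\le1+r_u+r_v$. Combine this with $k_2\ge1/(2a^2)$.

*Part 3.* The function $c_r$ increases with $r$, and $c_{\omega r}\le\omega c_r$ by concavity. So $k_2(\lambda a,r')\le\omega\,k_2(\lambda a,\lambda r)$. A change of variables in (12) gives
$$
\lambda\,k_2(\lambda a,\lambda r)=\int_0^\infty\mathrm e^{-at}\Bigl[(1-c_r(t))\frac{t/\lambda}{1+\mathrm e^{-t/\lambda}}+c_r(t)\frac{t/\lambda}{1-\mathrm e^{-t/\lambda}}\Bigr]dt .
$$
Both functions $\tau\mapsto\tau/(1\pm\mathrm e^{-\tau})$ are increasing on $(0,\infty)$. The right side is therefore at most its value at $\lambda=1$, which is $k_2(a,r)$. ∎

## Appendix B: Proof of Lemma 6.2

We use the following results from [17, Proposition 1, Theorem 1 and Section 2.5]. Let $\beta_e$ be independent $\mathrm{Gamma}(a_e,1)$ variables. There is a random potential $(S_i)_{i\in V}$ such that the operator $(H\chi)(i)=2S_i\chi(i)-\sum_{j\sim i}\beta_{ij}\chi(j)$ has the properties below.

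- Every finite restriction of $H$ is positive definite. The inverses $\hat g_n$ of its restrictions to $V_n$, extended by zero, increase entrywise to a finite positive limit $\hat g$.
- Let $\psi_n$ solve $H\psi_n=0$ on $V_n$, with $\psi_n=1$ outside. Each $\psi_n(i)$ is a positive martingale of mean one. Its limit $\psi$ satisfies $H\psi=0$ and $\mathbb E\psi(i)\le1$.
- Let $\gamma$ be an independent $\mathrm{Gamma}(\frac12,1)$ variable, and put $\hat f_i:=\hat g(v_0,i)$ and $f_i:=\hat f_i+\psi(v_0)\psi(i)/(2\gamma)$. Then $P_A$ is the mixture of the chains with conductances $w_{ij}=\beta_{ij}f_if_j$. Such a chain is recurrent exactly when $\psi\equiv0$.
- Given $\beta$, the restrictions of $S$ to two sets at distance at least $2$ are independent. The law of each restriction involves only the $\beta_e$ on edges meeting that set.

We also use that $\hat g(i,i)$ is stochastically dominated by $1/(2\gamma)$. Indeed, the potential on $V_n$ is a marginal of the potential of the finite wired graph [17, Section 4]. The Green function of that graph dominates $\hat g_n$, and its diagonal entries have the law of $1/(2\gamma)$ [16, Theorem 3].

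*The zero–one law.* Fix $m$. For $n>m$, let $\chi_n$ solve $H\chi_n=0$ on $V_n\setminus V_m$, with values $0$ on $V_m$ and $1$ outside $V_n$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so $\chi_n\ge0$. Applying $H$ to $\psi_n-\chi_n$ shows that
$$
\psi_n=\chi_n+\sum_{i\in V_m}\sum_{j\sim i}\hat g_n(\cdot,i)\,\beta_{ij}\,\chi_n(j).
$$
Since $\hat g$ is finite, $\psi\equiv0$ holds exactly when $\chi_n\to0$ pointwise. This event involves the variables $(S_i,(\beta_e)_{e\ni i})$ only for $i\notin V_m$, so it is independent of those with $i\in V_{m-1}$. As $m$ is arbitrary, it has probability $0$ or $1$.

*Decay of the Green function.* For $y$ supported in $V_n$, the quantity $\langle y,\hat g_ny\rangle$ is the supremum of $2\langle y,\chi\rangle-\langle\chi,H\chi\rangle$ over $\chi$ supported in $V_n$. The same formula holds for every finitely supported $y$, because both sides ignore its values outside $V_n$. Hence $\hat g-\hat g_n$ is positive semidefinite. For $i\notin V_n$, Cauchy–Schwarz gives
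$$
\hat f_i^{\,2}\le\bigl(\hat g(v_0,v_0)-\hat g_n(v_0,v_0)\bigr)\,\hat g(i,i).
$$
The first factor tends to $0$ almost surely as $n\to\infty$, and the second is tight in $i$. So $\hat f_i\to0$ in probability as $i\to\infty$. Since $\mathbb E\psi(i)\le1$, the family $(f_i)$ is tight.

*Crossings.* Assume transience. Since $H\hat f=Hf=0$ away from $v_0$, the positive function $\hat f/f$ is harmonic there for the conductances $w$. By optional stopping, the chain started at $i$ hits $v_0$ with probability at most $(\hat f_i/f_i)(f_{v_0}/\hat f_{v_0})$.

Let $g_0<\infty$ be the expected number of visits to $v_0$ by the chain started there. By reversibility, its expected number of visits to $i$ is $g_0w_i/w_{v_0}$ times this hitting probability. Each visit is followed by a crossing of $e=\{i,j\}$ with probability $w_e/w_i$. Therefore
$$
\mathbb E\Bigl[\frac{N_e}{a_e}\,\Big|\,\beta,S,\gamma\Bigr]\le\frac{g_0f_{v_0}}{w_{v_0}\hat f_{v_0}}\cdot\frac{\beta_e}{a_e}\cdot\bigl(\hat f_if_j+\hat f_jf_i\bigr).
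$$
The first factor is finite and does not depend on $e$. The second has mean one, and the third tends to $0$ in probability. So the conditional expectation tends to $0$ in probability, and the conditional Markov inequality finishes the proof. ∎

## Appendix C: Proof of Theorem 6.5

Let $p_t$ and $p'_t$ be the conditional laws of the next edge given $X_0^t$, under $A$ and $A'$. Put
$$
d_t:=\mathrm D(p_t\|p_t'),\qquad\rho_t:=\sum_e\bigl(\sqrt{p_t(e)}-\sqrt{p'_t(e)}\bigr)^2\le d_t .
$$
Then $\mathrm D(P_A^{(T)}\|P_{A'}^{(T)})=\mathbb E_A\sum_{t<T}d_t$. The theorem of [8] applies to laws whose restrictions to each finite time are equivalent. It states that they are equivalent on $\{\sum_t\rho_t<\infty\}$ and singular on its complement. We identify this event with $\{\Sigma_\infty<\infty\}$ under both laws. Constants below depend only on $\Delta,\underline a,\overline a$.

*Upper bound.* Given the path up to $\tau_v<\infty$, the future is an ERRW from $v$ with weights $L=L(\tau_v)$. Compare it with the ERRW from $v$ with weights $L+\delta\mathbf 1_{E_v}$. At visits to $v$, their one-step divergence is $d_t$. Their total divergence is at most the corresponding expression (1), and hence at most its edge sum. By (3),
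$$
\mathbb E_A\Bigl[\sum_{t:\,X_t=v}d_t\,\Big|\,X_0^{\tau_v}\Bigr]\le\sum_{e\ni v}\Lambda(L_e,L_e+\delta_e)\le\tfrac12\Psi_1(\underline a)\,\sigma_v. \tag{13}
$$
Multiplying by $\mathbf 1(\tau_v<T)$, taking expectations and summing over $v$ gives the upper KL bound.

Now multiply (13) by $\mathbf 1(\tau_v<\infty,\ \Sigma_{\tau_v+1}\le R)$ instead. The total is at most $CR$, for every $R>0$. So $\sum_t\rho_t<\infty$ holds $P_A$-almost surely on $\{\Sigma_\infty<\infty\}$. By symmetry, it also holds there $P_{A'}$-almost surely.

*Lower bound.* The remaining assertions follow once we show that, for every path and every finite $T$,
$$
\Sigma_T\le C\Bigl(\sigma_{v_0}+\sum_{t<T}\rho_t\Bigr). \tag{14}
$$
Put $\eta_v:=\sum_{t<T:\,X_t=v}\rho_t$. At a visit to $v$, with current weights $L$ under $A$,
$$
p'_t(e)-p_t(e)=\frac{L_e}{L_v+\delta_v}\Bigl(\frac{\delta_e}{L_e}-\frac{\delta_v}{L_v}\Bigr).
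$$
At the first two visits, the prefactor is at least $\underline a/(\Delta\overline a+3)$. At either of these visits, provided it occurs before $T$, we therefore have
$$
\Bigl|\frac{\delta_e}{L_e}-\frac{\delta_v}{L_v}\Bigr|\le C\sqrt{\eta_v}\qquad(e\ni v). \tag{15}
$$

For $v\ne v_0$ with $\tau_v<T$, let $f(v)$ be the edge through which $v$ is first entered. These edges form a tree rooted at $v_0$. At the first visit to $v$, the edge $f(v)$ has been crossed once and the other edges at $v$ have not been crossed. With $q:=\overline a/(1+\overline a)<1$, (15) gives
$$
|x_e|\le q\,|x_{f(v)}|+C\sqrt{\eta_v}\qquad(e\ni v,\ e\ne f(v)). \tag{16}
$$

Suppose $v\neq v_0$ has at least two children in this tree. Then it has degree at least $3$ and is visited twice before $T$. Between its first two visits, $L_v$ increases by $2$ while some $L_e$ with $e\ni v$ is unchanged. Applying (15) to that edge at both visits gives $|\delta_v|\le C\sqrt{\eta_v}$. A further application gives $|x_e|\le C\sqrt{\eta_v}$ for all $e\ni v$.

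If $v$ has at most one child, we use (16) and the inequality $(q\alpha+\beta)^2\le q\alpha^2+\beta^2/(1-q)$. In either case,
$$
\sum_{u\text{ child of }v}x_{f(u)}^2\le q\,x_{f(v)}^2+C\eta_v .
$$
The children of $v_0$ contribute at most $C\sigma_{v_0}$. Summing over the tree gives
$$
(1-q)\sum_vx_{f(v)}^2\le C\Bigl(\sigma_{v_0}+\sum_v\eta_v\Bigr).
$$
Finally, (16) gives $\sigma_v\le C(x_{f(v)}^2+\eta_v)$ for every $v\ne v_0$ in the tree. Summing this proves (14). ∎
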